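# Convergence analysis for shallow neural networks: Global convergence of gradient flow for monomial activations down to the mean-field scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study plain gradient flow for the squared loss of shallow polynomial neural networks (PNNs) with $M$ hidden neurons, arbitrary input dimension, and activation $z^d$, $d\ge2$. This loss can have non-global local minima at every width. Our first main result concerns centered Gaussian initializations with standard deviation $\alpha$. For every data distribution with finite moments and every target function, with probability $1-O(1/M)$, the flow converges exponentially fast to a *global minimizer*, simultaneously for all $\alpha$ with $M\alpha^{d+1}\ge(\log M)^{-1/4}$. This range contains the mean-field regime, and neither convergence nor boundedness of the flow is assumed. In the mean-field regime the training time has order $(\alpha\sqrt{\log M})^{1-d}$, and a vanishing fraction of the neurons produces the fit. Our second main result shows that, for generic target functions, the loss converges to its minimum for a large class of other initial laws, including compactly supported ones. Both results also hold for rectified powers of degree at least three on finite data sets.

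**Contents**

1. Introduction
2. Gradient flow as a system of homogeneous particles
3. Łojasiewicz type inequalities for arbitrary widths
4. Dissipation caused by an almost constant residual
5. Global convergence of gradient flow

## 1 Introduction

Artificial neural networks are trained by gradient methods on non-convex loss functions, and a basic task of their mathematical theory is to decide when such methods reach a global minimum. Shallow *polynomial neural networks* (PNNs), whose activation is a monomial $z^d$, are a natural place to look for a general answer. Their loss is a polynomial, and their realization functions stay in one finite-dimensional space however wide the network is.

The known results on the loss landscape of PNNs point in both directions. Sufficiently wide PNNs have no spurious valleys [21]. On the other hand, Ibragimov, Mukhammadiev, and Salimova [12], continuing [8], classified all critical points for the cubic activation, one input, and affine target functions, and found non-global local minima at every width (see [2, 22] for further examples). They also showed that minimizing sequences diverge when the width is smaller than the degree. A gradient flow may thus be trapped, or it may escape to infinity (cf. [14]). The landscape alone does not say how likely these outcomes are.

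For random initializations the existing theory depends on the scale. If $M$ neurons are initialized with standard deviation $\alpha$, the relevant quantity is $\gamma=M\alpha^{d+1}$. When $\gamma$ is large compared with the target, the network stays close to its linearization and converges. This is the *lazy regime* [10, 13]. When $\gamma$ is an arbitrary constant, one is in the *mean-field regime* [9, 19], where the linearization fails.

The general theorems for noiseless training in the mean-field regime concern infinite width and are conditional. Chizat and Bach [9] and Petit, Poon, and Peyré [20] prove, for several classes of activations, that the limit is optimal *if* the flow converges. Wojtowytsch [23] replaces this hypothesis, for ReLU networks, by a convergence condition on the realizations. Unconditional results use special data or targets [7, 18], add noise [19], or reparametrize and re-initialize the neurons [22].

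In this work, we prove global convergence of the unmodified gradient flow at finite width, for arbitrary data and targets, at all scales from slightly below the mean-field scale upwards. We are not aware of an earlier result of this kind for $d\ge3$.

Both main results use the following framework. Let $n,d\in\mathbb N$, let $\mu$ be a probability measure on $\mathbb R^n$, and assume one of the following:

- (A) $\mathcal A(z)=z^d$ with $d\ge2$, and $\mu$ has finite moments of order $2d$.
- (B) $\mathcal A(z)=\max\{z,0\}^d$ with $d\ge3$, and $\mu$ has finite support.

A hidden neuron $(w,b,v)\in\mathbb R^{n+2}$ computes $\phi(w,b,v)=v\,\mathcal A(\langle w,\cdot\rangle+b)\in L^2(\mu)$. For a target function $f\in L^2(\mu)$ and a parameter vector $\theta=(\theta_1,\dots,\theta_M,c)\in(\mathbb R^{n+2})^M\times\mathbb R$ let
$$\mathcal L(\theta)=\tfrac12\Big\|c+\sum_{i=1}^M\phi(\theta_i)-f\Big\|_{L^2(\mu)}^2 .$$
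The values of $\phi$ span a finite-dimensional space $H$ which contains the constants. Hence $\mathcal L_*=\frac12\operatorname{dist}(f,H)^2$ is the infimum of the loss over all widths. Given $\xi_1,\dots,\xi_M\in\mathbb R^{n+2}$ and $\alpha>0$, let $\Theta$ solve
$$\Theta'(t)=-\nabla\mathcal L(\Theta(t)),\qquad \Theta(0)=(\alpha\xi_1,\dots,\alpha\xi_M,0).\tag{1.1}$$

### 1.1 First main result: Global convergence for Gaussian initializations and arbitrary target functions

**Theorem 1.1.** *Let $f\in L^2(\mu)$, $\bar\gamma\ge1$, and let $\xi_1,\xi_2,\dots$ be independent standard normal vectors. Then there exist $C,\Lambda\ge1$ such that for every $M\ge2$, with probability at least $1-C/M$, the following statements hold for all $\alpha>0$ with $M\alpha^{d+1}\ge(\log M)^{-1/4}$:*

*(i) $\Theta(t)$ converges as $t\to\infty$ to a point $\vartheta$ with $\mathcal L(\vartheta)=\mathcal L_*$.*

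*(ii) For all $t\ge0$ it holds that $\mathcal L(\Theta(t))-\mathcal L_*\le C\,\mathcal L(\Theta(0))\exp(-M\alpha^{2d}t/C)$.*

*(iii) If $M\alpha^{d+1}\le\bar\gamma$ and $T=(\alpha\sqrt{\log M})^{1-d}$, then each of the numbers*
$$\sup_{t\le T/\Lambda}\Big\|\sum_{i=1}^M\phi(\Theta_i(t))\Big\|_{L^2(\mu)},\qquad \mathcal L(\Theta(\Lambda T))-\mathcal L_*,\qquad \Big\|\sum_{i\colon|\xi_i|\le(\log M)^{1/4}}\phi(\Theta_i(\Lambda T))\Big\|_{L^2(\mu)}$$
*is at most $C(\log M)^{(1-d)/2}$.*

Item (iii) describes how the network learns outside the lazy regime. Until time $T/\Lambda$ its realization is almost constant. By time $\Lambda T$ it is almost optimal, and the fit is due to the outer bias and the $o(M)$ neurons of largest initial norm. Since the mean-field unit of time is $\alpha^{1-d}$, the loss drops instantaneously in the limit $M\to\infty$.

The exceptional event cannot be removed. Let $d=3$, let $\mu$ be uniform on $[-1,1]$, and let $f$ be the identity. The non-global local minima in [12, Theorem 1.2] then have outer bias zero, and they are Lyapunov stable by [1]. So the flow fails with positive probability for every $M$ and every $\alpha$.

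The proof plays two groups of neurons against each other. Suppose that the loss stalls above $\mathcal L_*$. The many neurons of moderate initial size hardly move, but they damp the residual and force it to be almost constant on some time interval. Under such a residual, the neurons of large initial size grow so fast that they would dissipate more than the whole initial loss. The main difficulty is that large neurons may meanwhile diverge and cancel each other. We control them by inequalities whose constants depend neither on the width nor on the size of the parameters.

### 1.2 Second main result: Global convergence for general initializations and generic target functions

For generic targets, convergence of the loss does not need Gaussian tails.

**Theorem 1.2.** *There exists a semialgebraic Lebesgue null set $\Sigma\subseteq H$ with the following property. Let the orthogonal projection of $f\in L^2(\mu)$ onto $H$ lie outside $\Sigma$. Let $\xi_1,\xi_2,\dots$ be independent with a common law which has a finite moment of order $d+1$ and dominates a positive multiple of Lebesgue measure near the origin. Let $\Theta^M$ solve (1.1) with $\alpha=M^{-1/(d+1)}$. Then almost surely*

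*(i) it holds that $\lim_{s\to\infty}\limsup_{M\to\infty}\mathcal L(\Theta^M(\alpha^{1-d}s))=\mathcal L_*$ and*

*(ii) it holds for all sufficiently large $M$ that $\lim_{t\to\infty}\mathcal L(\Theta^M(t))=\mathcal L_*$.*

For a finite data set, the assumption on $f$ holds for almost every vector of labels.

### 1.3 Structure of the article

In Section 2 we rewrite (1.1) as a particle system and recall the argument for the lazy regime. In Section 3 we derive the width-independent inequalities. In Section 4 we bound from below the dissipation caused by an almost constant residual. In Section 5 we combine these results in Theorems 5.4 and 5.5, of which Theorems 1.1 and 1.2 are direct consequences.

### 1.4 Notations employed throughout the article

We write $|\cdot|$ for Euclidean and operator norms and $\succeq$ for the order of symmetric operators. Balls are closed, and $0\log0=0$. The letter $C$ denotes constants that may change from line to line. They never depend on $M$ or on the initialization scale.

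We use the following facts on semialgebraic sets [4]. First-order definitions preserve semialgebraicity. A semialgebraic set with empty interior is a null set. A semialgebraic family of non-empty sets has a semialgebraic selection. A semialgebraic map on an open set is continuous on a dense open subset.

## 2 Gradient flow as a system of homogeneous particles

In this section we introduce, in Setting 2.1, the framework for the rest of the paper. Lemma 2.2 collects the properties of a Gaussian sample that we need. Lemma 2.3 is the usual argument from the lazy regime (cf. [10]), started at a later time.

### 2.1 The rescaled system

**Setting 2.1.** Let $p\ge2$ and $q\ge3$ be integers and let $\lambda=1/(q-2)$. Let $H\ne\{0\}$ be a finite-dimensional Euclidean space and let $f,\mathbf 1\in H$. Let $\phi\in C^2(\mathbb R^p,H)$ be semialgebraic with $\phi(sx)=s^q\phi(x)$ for $s\ge0$. Assume that the values of $\phi$ span $H$ and that $\phi$ has mean zero under the standard normal law. For $R\in H$ let $P_R=\langle R,\phi\rangle$, and let $J(x)=\phi'(x)\phi'(x)^*$.

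Given $M\in\mathbb N$, $\gamma>0$, and $\xi_1,\dots,\xi_M\in\mathbb R^p$, let $\beta=(M/\gamma)^{(q-2)/(2q)}$ and let $x_1,\dots,x_M,z$ solve
$$\dot x_i=\nabla P_R(x_i),\qquad \dot z=\beta\langle R,\mathbf 1\rangle,\qquad R=f-\beta z\mathbf 1-\frac\gamma M\sum_i\phi(x_i),\tag{2.1}$$
with $x_i(0)=\xi_i$ and $z(0)=0$. We call $R$ the *residual* and put
$$L=\tfrac12|R|^2,\qquad D=\Big(\dot z^2+\frac\gamma M\sum_i|\dot x_i|^2\Big)^{1/2}.$$

Setting 2.1 is assumed from now on. Differentiation and the Cauchy–Schwarz inequality give
$$\dot L=-D^2,\qquad \int_s^tD\le\sqrt{(t-s)(L(s)-L(t))},\tag{2.2}$$
so the solution exists for all times. We also have $\frac{d}{dt}\phi(x_i)=J(x_i)R$, $|\dot x_i|^2=\langle R,J(x_i)R\rangle$, and Euler's identity $\langle x,\nabla P_R(x)\rangle=qP_R(x)$. For $R\neq0$ the function $P_R$ is non-zero with mean zero, so it takes a positive value.

To obtain (2.1) from (1.1), take $p=n+2$, $q=d+1$, and $\gamma=M\alpha^q$, let $\mathbf 1$ be the constant function, and replace $f$ by its projection onto $H$. Then $\beta^2=\alpha^{2-q}$, and by homogeneity
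$$\Theta(\alpha^{2-q}t)=(\alpha x_1(t),\dots,\alpha x_M(t),\beta z(t)),\qquad \mathcal L(\Theta(\alpha^{2-q}t))=\mathcal L_*+L(t).\tag{2.3}$$

### 2.2 Regular samples

**Lemma 2.2** (Gaussian samples). *Let $\mathfrak a=1/(4p(q-1))$ and $\chi(x)=\max\{0,1-|x|\}$. There exist $C_0,\kappa>0$ such that independent standard normal vectors $\xi_1,\dots,\xi_M$ satisfy the following with probability $1-O(1/M)$:*

- *(R1) $\frac1M\sum_i\exp(|\xi_i|^2/5)\le C_0$.*
- *(R2) $|\frac1M\sum_i\phi(\xi_i)|\le M^{-1/4}$.*
- *(R3) $\frac1M\sum_i\chi(\xi_i)J(\xi_i)\succeq2\kappa$.*
- *(R4) Every ball of radius $M^{-1/(2p)}$ inside $\{|x|^2\le\mathfrak a\log M\}$ contains at least $M^{1/2-\mathfrak a}$ of the $\xi_i$.*

*Proof of Lemma 2.2.* The operator $\mathbb E[\chi(\xi_1)J(\xi_1)]$ is positive definite, since $\nabla P_R$ does not vanish identically on the unit ball for $R\ne0$. Hence (R1) and (R3) follow from Chebyshev's inequality. Property (R2) follows from Markov's inequality, as the fourth moment of the average is $O(M^{-2})$.

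Each ball in (R4) contains a cube of the grid with mesh $M^{-1/(2p)}/\sqrt p$. Such a cube has Gaussian measure at least $M^{-1/2-\mathfrak a/2}/C$. Chernoff's bound and a union bound over polynomially many cubes give (R4). ∎

We call a sample with (R1)–(R4) *regular*.

### 2.3 Convergence near the initialization

**Lemma 2.3** (Final phase). *There exists $\delta_0>0$ such that the following holds. Assume (R3), and let $t_0\ge0$ satisfy $t_0L(0)/\gamma+L(t_0)/\gamma^2\le\delta_0$. Then the solution of (2.1) converges, and $L(t)\le L(t_0)\exp(-2\kappa\gamma(t-t_0))$ for $t\ge t_0$.*

*Proof of Lemma 2.3.* Let $\Delta=(\frac1M\sum_i|x_i-\xi_i|^2)^{1/2}$, so that $\Delta(t)\le\gamma^{-1/2}\int_0^tD$. The map $\chi J$ is globally Lipschitz. By (R3) there is therefore a constant $\Delta_0>0$ such that $\Delta\le\Delta_0$ implies $D^2\ge\kappa\gamma|R|^2=2\kappa\gamma L$.

As long as this holds on $[t_0,t]$, we have $D\le-\dot L/\sqrt{2\kappa\gamma L}$ where $L>0$. With (2.2) we get
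$$\Delta(t)\le\sqrt{t_0L(0)/\gamma}+\sqrt{2L(t_0)/(\kappa\gamma^2)} .$$
For small $\delta_0$ the right side is less than $\Delta_0$. Hence $D^2\ge2\kappa\gamma L$ on $[t_0,\infty)$ and $\int_0^\infty D<\infty$. ∎

## 3 Łojasiewicz type inequalities for arbitrary widths

The main result of this section is Proposition 3.3. We obtain it from a general statement on differential forms, Lemma 3.1, first for a fixed number of neurons in Lemma 3.2 and then for all widths by Carathéodory's theorem. Lemma 3.4 is needed only for Theorem 1.2.

Item (i) of Proposition 3.3 is a quantitative form of the finiteness of generalized critical values [17], which was applied to networks in [14]. Item (ii) is related to the Bochnak–Łojasiewicz inequality [5] and to the semismoothness of tame functions [6]. Item (iii) will yield an almost conserved quantity for diverging neurons.

### 3.1 Logarithmic differential forms

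**Lemma 3.1** (Logarithmic forms). *Let $O\subseteq\mathbb R^N$ be open and semialgebraic. Let $s_0,\dots,s_k\in C^1(O,(0,\infty))$, $\omega\in C^1(O,\mathbb R^l)$, $a_0,\dots,a_k\in C(O,\mathbb R)$, and $\mathbf b\in C(O,\mathbb R^l)$ be semialgebraic. Assume that $\omega$, $a_0,\dots,a_k$, and $\mathbf b$ are bounded and that*
$$\sum_{i=0}^ka_i\,\frac{ds_i}{s_i}+\langle\mathbf b,d\omega\rangle=0 .$$
*Then there exist $C,\varepsilon>0$ such that on $O$*
$$\Big|\sum_{i=0}^ka_i\log s_i\Big|\le C\qquad\text{and}\qquad|a_0|\le C\Big(\sum_{i=1}^k|a_i|+s_0^\varepsilon\Big).$$

*Proof of Lemma 3.1.* We use two forms of resolution of singularities.

- Every compact subanalytic set is the image of a compact real analytic manifold under an analytic map [3, Theorem 0.1].
- Let an analytic function on a compact analytic manifold vanish identically on no component. Then its pullback under some surjective analytic map from another compact analytic manifold is, in suitable coordinates near each point, a monomial times a non-vanishing analytic function [3, Corollary 4.9].

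After a semialgebraic diffeomorphism we may assume that $O$ is bounded. Put $\sigma_i=s_i/(1+s_i)$ and apply the first result to the closure of the graph of $(\sigma,a,\omega,\mathbf b)$. Over $O$ this closure coincides with the graph. We obtain a compact analytic manifold $Y$ and an analytic map $\psi\colon Y\to\mathbb R^N$ with $O\subseteq\psi(Y)$. We also obtain analytic functions on $Y$, again denoted by $\sigma,a,\omega,\mathbf b$, which agree on the open set $Y_0=\psi^{-1}(O)$ with the pullbacks of the given ones.

Discard the components of $Y$ that miss $Y_0$, and let $\Pi=\prod_i\sigma_i(1-\sigma_i)$. Then $\Pi>0$ on $Y_0$. The analytic form
$$\Pi\cdot\Big(\sum_ia_i\frac{d\sigma_i}{\sigma_i(1-\sigma_i)}+\langle\mathbf b,d\omega\rangle\Big)\tag{3.1}$$
vanishes on $Y_0$ and hence on $Y$. By the second result we may assume that $\Pi$, and thus each of its factors, is locally a monomial times a non-vanishing function.

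Every point of $Y$ therefore has a compact coordinate neighborhood, with coordinates $|\zeta_j|\le1$, in which
$$\Big|\frac{\sigma_i}{1-\sigma_i}\Big|=u_i\prod_j|\zeta_j|^{n_{ij}}\qquad\text{where }\Pi\ne0 .$$
Here $u_i>0$ is analytic, $n_{ij}\in\mathbb Z$, and $j$ runs over the coordinates that divide $\Pi$. The coefficient of $d\zeta_j$ in (3.1) shows that
$$\Big|\sum_in_{ij}a_i\Big|\le C|\zeta_j|.\tag{3.2}$$
At the points of $Y_0$ in this neighborhood,
$$\sum_ia_i\log s_i=\sum_ia_i\log u_i+\sum_j\Big(\sum_in_{ij}a_i\Big)\log|\zeta_j|,$$
and this is bounded by (3.2).

If no $n_{0j}$ is positive, then $s_0\ge1/C$ in the neighborhood, and the second claim is trivial there. Otherwise choose, at a given point, the index $j$ with the smallest $|\zeta_j|$ among those with $n_{0j}>0$. Then $|\zeta_j|\le Cs_0^\varepsilon$, where $1/\varepsilon$ is the sum of the positive exponents of $s_0$, and (3.2) gives the second claim.

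Finitely many neighborhoods cover $Y$. We may use the smallest of their exponents $\varepsilon$, because the second claim is trivial where $s_0\ge1$. ∎

### 3.2 Inequalities for a fixed number of neurons

Let $k=\dim H+3$. A *configuration* is a tuple $(g,c,y_1,\dots,y_k)\in H\times\mathbb R\times(\mathbb R^p)^k$, that is, a network with $k$ neurons together with a variable target $g$. We associate with it
$$R=g-c\mathbf 1-\sum_i\phi(y_i),\qquad L=\tfrac12|R|^2,\qquad\Gamma=|c\langle R,\mathbf 1\rangle|+\sum_i|y_i|\,|\nabla P_R(y_i)| .$$

**Lemma 3.2** (Fixed width). *For all $f\in H$, $\ell\ge0$, $B\ge1$ there exist $C,\varepsilon>0$ such that every configuration with $|R|\le B$ and $|g-f|\le B$ satisfies, with $r=|(\ell-L,\,g-f)|$,*
$$|\ell-L+\langle R,g-f\rangle|\le C(\Gamma+r^{1+\varepsilon}),\tag{3.3}$$
$$r\le C(\Gamma+|g-f|)\qquad\text{if }r\le1/C,\tag{3.4}$$
$$\Big|c\langle R,\mathbf 1\rangle\log|c|+q\sum_iP_R(y_i)\log|y_i|\Big|\le C(\Gamma+r+r|\log r|).\tag{3.5}$$

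*Proof of Lemma 3.2.* By continuity it suffices to consider the open set of configurations with $|R|<2B$, $0<|g-f|<2B$, $c\ne0$, and all $y_i\neq0$. Let
$$W=\ell-L+\langle R,g-f\rangle,\qquad\omega_0=(\ell-L,\,g-f)/r,\qquad\omega_i=y_i/|y_i| .$$
The identity $-dL+\langle R,dg\rangle=\langle R,\mathbf 1\rangle\,dc+\sum_i\langle\nabla P_R(y_i),dy_i\rangle$ takes the form
$$W\frac{dr}r+r\langle(1,R),d\omega_0\rangle=c\langle R,\mathbf 1\rangle\frac{d|c|}{|c|}+\sum_i\Big(qP_R(y_i)\frac{d|y_i|}{|y_i|}+|y_i|\langle\nabla P_R(y_i),d\omega_i\rangle\Big).$$
After division by $r+\Gamma$ all coefficients are bounded, by Euler's identity and since $|W|\le Cr$. We apply Lemma 3.1 with $s_0=r$ and with $|c|,|y_1|,\dots,|y_k|$ as the other $s_i$. As $r$ is bounded, this gives (3.3) and (3.5). Finally, (3.3) and $r\le|W|+(1+B)|g-f|$ give (3.4) after enlarging $C$. ∎

### 3.3 Inequalities for an arbitrary number of neurons

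A *state* consists of $g\in H$, $\beta>0$, $z\in\mathbb R$, and a finitely supported non-negative measure $\nu$ on $\mathbb R^p$. We associate with it
$$R=g-\beta z\mathbf 1-\int\phi\,d\nu,\qquad L=\tfrac12|R|^2,\qquad m=\Big(z^2+\int|x|^2d\nu\Big)^{1/2},$$
$$I=\beta z\langle R,\mathbf 1\rangle\log\beta+(q-2)\int P_R(x)\log|x|\,d\nu .$$

**Proposition 3.3** (Arbitrary width). *For every $B\ge1$ there exist $C,\varepsilon>0$ and a finite set $\mathcal K\subseteq[0,\infty)$ containing $0$ with the following property. Consider a state with $|R|\le B$ and $|g-f|\le B$, and a number $D\ge0$ with $D^2\ge\beta^2\langle R,\mathbf 1\rangle^2+\int|\nabla P_R|^2d\nu$. Then*

*(i) it holds that $\operatorname{dist}(L,\mathcal K)\le C(mD+|g-f|)$,*

*(ii) it holds for all $\ell\in\mathcal K$ that*
$$|\ell-L+\langle R,g-f\rangle|\le C\big(mD+(|\ell-L|+|g-f|)^{1+\varepsilon}\big),$$

*and (iii) if $m\le1$, it holds for all $\tau\in(0,1/3]$ that*
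$$|I|\le C\log(1/\tau)\big((m+\tau)D+|g-f|+\tau\big).$$

*Proof of Proposition 3.3.* By Carathéodory's theorem for cones there is a measure $\sum_{i=1}^k\nu_i\delta_{x_i}$, $\nu_i\ge0$, for which the functions $\phi$, $|x|^2$, $|\nabla P_R|^2$, and $P_R\log|x|$ have the same integrals as for $\nu$. So we may assume that $\nu$ has this form. The configuration with $c=\beta z$ and $y_i=\nu_i^{1/q}x_i$ has the same residual, and the Cauchy–Schwarz inequality gives
$$\Gamma\le mD.\tag{3.6}$$

Let $C_\ell$ be the constant of Lemma 3.2 for the level $\ell$. Choose a finite set $\mathcal K\ni0$ such that the open intervals of radius $1/(2C_\ell)$ around the points $\ell\in\mathcal K$ cover $[0,B^2/2]$. If $|g-f|\le\min_{\ell\in\mathcal K}1/(2C_\ell)$, then (3.4) gives (i). Otherwise (i) is trivial. Item (ii) follows from (3.3).

For (iii) let $w_i=\nu_i|x_i|^2\le m^2$. Omitting terms with $y_i=0$, we have $q\log|y_i|=(q-2)\log|x_i|+\log w_i$ and $|P_R(y_i)|\le\sqrt{w_i}\,D$. Also $|c\langle R,\mathbf 1\rangle|\le|z|D$. Hence $I$ differs from the expression estimated in (3.5) by at most
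$$D\Big(|z|\,\big|\log|z|\big|+\sum_i\sqrt{w_i}\,|\log w_i|\Big).$$
Use (3.5) for the level $\ell\in\mathcal K$ nearest to $L$, for which (i) gives $r\le C(mD+|g-f|)$. For bounded $u\ge0$ we have $u|\log u|\le C(u+\tau)\log(1/\tau)$. Applying this to $u=r$, $u=|z|$, and $u=\sqrt{w_i}$ proves (iii). ∎

### 3.4 Critical residuals of generic target functions

We call $R\in H$ a *critical residual* for $g\in H$ if there are configurations with $(g_j,R_j,\Gamma_j)\to(g,R,0)$.

**Lemma 3.4** (Generic targets). *The set $\Sigma$ of all $g\in H$ which have two different critical residuals of equal norm is a semialgebraic null set.*

*Proof of Lemma 3.4.* The set $\Sigma$ is semialgebraic. Suppose that it has an interior point. Then, on some non-empty open set of targets, we can select critical residuals $R(g)\ne\tilde R(g)$ of equal norm which depend continuously on $g$.

Fix $f$ in this set and let $\ell=\frac12|R(f)|^2$. For $g$ near $f$, the inequalities (3.3) and (3.4) pass to the limit and hold for both selections with $\Gamma=0$. Subtracting the two instances of (3.3) yields
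$$\langle R(g)-\tilde R(g),\,g-f\rangle=O(|g-f|^{1+\varepsilon}).$$
This fails when $g$ approaches $f$ along the direction $R(f)-\tilde R(f)$. So $\Sigma$ has empty interior. ∎

## 4 Dissipation caused by an almost constant residual

Under a constant non-zero residual, a neuron of homogeneity $q>2$ can blow up in finite time (cf. [15]). We need a version for residuals that are close to a constant only in mean. In that case a short excursion of the residual may stop a large neuron.

Proposition 4.1 shows that a set of initial values of volume about $\varepsilon$ nevertheless has energy much larger than $1/\varepsilon$ per neuron. Its proof uses self-similar variables, as in the theory of blow-up [11].

**Proposition 4.1** (Growth of neurons). *For every $R_*\in H\setminus\{0\}$ there exists $\delta>0$ with the following property. Let $T>0$, $\varepsilon\in(0,\delta]$, and let $R\in C([0,T],H)$ satisfy $\frac1T\int_0^T|R-R_*|\le\delta$. Then there are at least $\delta\varepsilon^{1-p}$ disjoint balls of radius $T^{-\lambda}\varepsilon$ inside $\{|x|\le T^{-\lambda}/\delta\}$ such that every solution $x\colon[0,T]\to\mathbb R^p$ of $\dot x=\nabla P_{R(t)}(x)$ which starts in one of them satisfies*
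$$\int_0^T|\dot x|^2\ge\delta\,T^{-q\lambda}\,\varepsilon^{-q/(q-1)} .$$

*Proof of Proposition 4.1.* Replacing $x(t)$ by $T^\lambda x(Tt)$, we may assume that $T=1$. Decreasing $\delta$ only weakens the assertion.

*Step 1: The fastest directions.* Let $P=P_{R_*}$ and let $P_{\max}>0$ be its maximum on the unit sphere. Put
$$y_*=q(q-2)P_{\max},\qquad r_*=y_*^{-\lambda},\qquad\mathcal M=\{r_*\omega\colon|\omega|=1,\ P(\omega)=P_{\max}\}.$$
At a maximizer $\omega$ we have $\nabla P(\omega)=qP_{\max}\omega$. Homogeneity gives $\nabla^2P(\omega)\omega=(q-1)qP_{\max}\omega$, and maximality gives $\nabla^2P(\omega)\preceq qP_{\max}$ on $\omega^\perp$. Hence $\nabla^2P\preceq(q-1)\lambda=1+\lambda$ on $\mathcal M$.

Fix $\eta\in(0,r_*/4)$ with $e^\lambda(r_*-2\eta)>r_*+2\eta$ and
$$\nabla^2P-\lambda\preceq1+\lambda/2\qquad\text{within distance }2\eta\text{ of }\mathcal M.\tag{4.1}$$

*Step 2: Self-similar variables.* By the one-sided Hardy–Littlewood maximal inequality there is $\tau\in[\frac12,1]$ with $\int_{\tau-u}^\tau|R-R_*|\le4\delta u$ for all $u\in(0,\tau]$. Let
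$$t=\tau(1-e^{-s}),\qquad Y(s)=(\tau-t)^\lambda x(t),\qquad\varrho(s)=|R(t)-R_*| .$$
Then for all $s\ge0$
$$Y'=\nabla P_R(Y)-\lambda Y,\qquad\int_s^{s+1}\varrho\le4e\delta.\tag{4.2}$$
In terms of $y=|Y|^{2-q}$, $\omega=Y/|Y|$, and the spherical gradient $\nabla_S$, the equation reads
$$\omega'=y^{-1}\nabla_SP_R(\omega),\qquad y'=y-y_*+F,\qquad F=q(q-2)\big(P_{\max}-P_R(\omega)\big).\tag{4.3}$$

*Step 3: Solutions that stay near $\mathcal M$.* The restriction of $P$ to the sphere is semialgebraic and $C^2$, so it has finitely many critical values. For every small $\zeta>0$ there is thus $c_\zeta>0$ with $|\nabla_SP|^2\ge c_\zeta$ on the band $\{P_{\max}-2\zeta\le P\le P_{\max}-\zeta\}$. Let $\Omega$ be the non-empty open subset of the sphere where $P>P_{\max}-\zeta$.

In the first equation of (4.3) replace $y$ by the nearest point of $[y_*/2,2y_*]$. The modified system has global solutions. Along them, on any interval of length $l$ spent in the band, $P(\omega)$ changes by at least
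$$\frac{c_\zeta\,l}{2y_*}-C\delta(l+1).$$
If $\delta$ is small in terms of $\zeta$, this exceeds $-\zeta$ for every $l$. So $\omega(0)\in\Omega$ implies $P(\omega)>P_{\max}-2\zeta$ at all times, and then
$$\int_s^\infty e^{s-u}|F(u)|\,du\le C(\zeta+\delta)\qquad(s\ge0),\tag{4.4}$$
with $C$ independent of $\zeta$ and $\delta$.

Fix $\omega(0)\in\Omega$. The integral $\int_0^\infty e^{-u}F(u)\,du$ is a bounded continuous function of $y(0)\in\mathbb R$. By the intermediate value theorem it equals $y_*-y(0)$ for some $y(0)$. For this choice
$$y(s)-y_*=-\int_s^\infty e^{s-u}F(u)\,du .$$
We fix $\zeta$ and then $\delta$ so small that, by (4.4), the modification is never active and $\operatorname{dist}(Y(s),\mathcal M)\le\eta$ for all $s$. Thus every ray through $\Omega$ contains the initial value of a solution $Y$ of (4.2) which stays within distance $\eta$ of $\mathcal M$.

*Step 4: Nearby solutions.* Let $\tilde x$ be a solution which starts within distance $\varepsilon$ of $\tau^{-\lambda}Y(0)$, and let $\tilde Y$ be its transform. As long as $|\tilde Y-Y|\le\eta$, (4.1), (4.2), and Gronwall's inequality give, for small $\delta$,
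$$|\tilde Y(s)-Y(s)|\le\varepsilon\exp\Big(\int_0^s\big(1+\tfrac\lambda2+C\varrho\big)\Big)<2\varepsilon e^{(1+\lambda)s}.$$
Define $S$ by $2\varepsilon e^{(1+\lambda)S}=\eta$. Then $S\ge1$ for small $\delta$, and $\big||\tilde Y|-r_*\big|\le2\eta$ on $[0,S]$.

By the choice of $\eta$, the norm $|\tilde x|$ increases by at least $e^{\lambda S}/C$ between $s=S-1$ and $s=S$. This takes at most $e^{1-S}$ units of the time $t$. The Cauchy–Schwarz inequality and $(1+2\lambda)/(1+\lambda)=q/(q-1)$ yield
$$\int_0^1|\dot{\tilde x}|^2\ge\frac{e^{(1+2\lambda)S}}C\ge\frac{\varepsilon^{-q/(q-1)}}C .$$

Finally, $\Omega$ contains at least $\varepsilon^{1-p}/C$ points with mutual distances at least $5\varepsilon/r_*$. The corresponding centers $\tau^{-\lambda}Y(0)$ have norms in $[r_*/2,3r_*]$, so their mutual distances exceed $2\varepsilon$. Decreasing $\delta$ once more completes the proof. ∎

## 5 Global convergence of gradient flow

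In this section we prove the main results. We split the neurons according to their initial norm. Lemma 5.1 linearizes the motion of the small ones, and Lemma 5.2 uses Proposition 3.3 to show that the large ones are nearly critical. Proposition 5.3 then shows that a stalling loss forces an almost constant residual, which Proposition 4.1 excludes. Theorem 5.4 follows with Lemma 2.3. In Theorem 5.5, Lemma 3.4 replaces the first two steps.

### 5.1 Small and large neurons

In Subsections 5.1–5.3 we fix $\bar\gamma\ge1$, assume that the sample is regular, and put
$$\rho=(\log M)^{1/4},\qquad t_M=(\log M)^{-(q-2)/2}=\rho^{-2(q-2)} .$$
For $\gamma\le\bar\gamma$, (R2) and (2.2) give $|R|\le B:=|f|+\bar\gamma$. Let $\mathcal K$ be the set of Proposition 3.3 for this $B$. The symbols $O$ and $o$ refer to $M\to\infty$ and are uniform over regular samples and $\gamma\in[1/\rho,\bar\gamma]$.

**Lemma 5.1** (Linearization). *There exist $C_1,C>0$ such that the following holds. Let $\gamma\le\bar\gamma$, $A\subseteq\{1,\dots,M\}$, and $t\max_{i\in A}|\xi_i|^{q-2}\le1/C_1$. Then $G_A=\frac1M\sum_{i\in A}J(\xi_i)$ satisfies $|G_A|\le C$,*
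$$\Big|\frac1M\sum_{i\in A}\big(\phi(x_i(t))-\phi(\xi_i)\big)-G_A\int_0^tR\Big|\le Ct^2,\qquad D(t)^2\ge\gamma\big(\langle R(t),G_AR(t)\rangle-Ct\big).$$

*Proof of Lemma 5.1.* We have $|\dot x_i|\le C|x_i|^{q-1}$. For large $C_1$, $i\in A$, and $s\le t$, this gives $|x_i(s)|\le2|\xi_i|$ and $|x_i(s)-\xi_i|\le Cs|\xi_i|^{q-1}$. Since $J$ is $C^1$ and homogeneous of degree $2q-2$, it follows that
$$|J(x_i(s))-J(\xi_i)|\le Cs|\xi_i|^{3q-4}.$$
Each empirical moment is bounded by (R1). The claims now follow from $\frac d{ds}\phi(x_i)=J(x_i)R$ and $|\dot x_i|^2=\langle R,J(x_i)R\rangle$. ∎

We absorb the neurons of small initial norm into the target and regard the others as a state in the sense of Subsection 3.3:
$$g(t)=f-\frac\gamma M\sum_{|\xi_i|\le\rho}\phi(x_i(t)),\qquad\nu_t=\frac\gamma M\sum_{|\xi_i|>\rho}\delta_{x_i(t)},\qquad G=\frac1M\sum_{|\xi_i|\le\rho}J(\xi_i).$$
The state $(g(t),\beta,z(t),\nu_t)$ has residual $R(t)$, and $D(t)$ is admissible in Proposition 3.3. Let $m(t)$ and $I(t)$ be its associated quantities. For large $M$ we have $2\kappa\preceq G\preceq C$ by (R1) and (R3).

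**Lemma 5.2** (Large neurons are nearly critical). *Fix $S\ge1$ and let $T=St_M$. Then on $[0,T]$*
$$g(t)=f-\gamma G\int_0^tR+O(\gamma t_M^2),\qquad D^2\ge\gamma\big(\langle R,GR\rangle-O(t_M)\big),\tag{5.1}$$
*and*
$$\int_0^TmD=o(\gamma t_M^2),\qquad\int_0^T\operatorname{dist}(L,\mathcal K)=O(\gamma t_M^2).\tag{5.2}$$

*Proof of Lemma 5.2.* Constants in this proof may depend on $S$. By (R1), for every fixed $j\ge0$,
$$\frac1M\sum_{|\xi_i|>\rho}|\xi_i|^j=O(e^{-\rho^2/6}).\tag{5.3}$$
This and (R2) give $g(0)-f=O(\gamma t_M^2)$. As $T\rho^{q-2}\to0$, Lemma 5.1 yields (5.1). In particular $|g-f|=O(\gamma t_M)$ on $[0,T]$.

Put $\sigma=\sqrt\gamma\,t_M$ and $\bar m=\max_{[0,T]}m$. By (2.2) and (5.3) we have $\bar m\le m(0)+\sqrt{TL(0)}\le1$ for large $M$.

*Step 1: Length of the trajectory.* Let $Z\subseteq[0,T]$ be the set of times with $\operatorname{dist}(L,\mathcal K)\ge C_2\gamma t_M$. For a large constant $C_2$, Proposition 3.3(i) gives $\operatorname{dist}(L,\mathcal K)\le C\bar mD$ on $Z$. Hence on $Z$
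$$D\le\frac{C\bar m\,|\dot L|}{\operatorname{dist}(L,\mathcal K)} .$$
Since $L$ is monotone and $\mathcal K$ is finite, a change of variables yields $\int_ZD\le C\bar m\log\rho$.

Outside $Z$, the loss lies in a set of measure $O(\gamma t_M)$. So the integral of $D^2$ over these times is $O(\gamma t_M)$, and that of $D$ is $O(\sigma)$. Thus
$$\int_0^TD\le C(\bar m\log\rho+\sigma).\tag{5.4}$$

*Step 2: An almost conserved quantity.* Let $\Psi(u)=\frac12u^2\log u-\frac14u^2$ and
$$Q=\frac{z^2}2\log\beta+\frac{q-2}q\int\Psi(|x|)\,d\nu_t .$$
Since $\Psi'(u)=u\log u$, (2.1) and Euler's identity give $\dot Q=I$. Moreover $Q(0)=O(\sigma^2)$ by (5.3). Proposition 3.3(iii) with $\tau=\sigma^2$ and (5.4) therefore show that on $[0,T]$
$$Q\le C\log\rho\,\Big((\bar m+\sigma)\int_0^TD+\sigma^2\Big)\le C(\log\rho)^2(\bar m+\sigma)^2 .$$
For large $M$ we have $\log\beta\ge\rho$, and $\Psi(u)\ge\frac\rho4(u^2-e^{2\rho})-\frac14$ for all $u\ge0$. With (5.3) this gives
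$$Q\ge\frac\rho{12}m^2-\rho e^{2\rho}\nu_t(\mathbb R^p)\ge\frac\rho{12}m^2-\sigma^2 .$$

Comparing the two bounds, we find $\bar m=O(\sigma\rho^{-1/2}\log\rho)$. Then (5.4) gives $\int_0^TD=O(\sigma)$, and so $\int_0^TmD=o(\sigma^2)$. The second estimate in (5.2) follows from Proposition 3.3(i). ∎

### 5.2 Escape from all positive loss levels

The next proof compares the length of a path with its displacement in order to find a limiting direction. This idea is familiar from the proof of the gradient conjecture [16].

**Proposition 5.3** (Escape). *There exists $\Lambda\ge1$ such that $L(\Lambda t_M)=O(\gamma t_M)$.*

*Proof of Proposition 5.3.* Choose $\varepsilon_0>0$ with $\operatorname{dist}(l,\mathcal K)=l$ for $l\in[0,\varepsilon_0]$. It suffices to find $\Lambda$ with $L(\Lambda t_M)\le\varepsilon_0$ for all large $M$. Indeed, (5.2) and the monotonicity of $L$ then give $L(2\Lambda t_M)=O(\gamma t_M)$.

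Suppose that there is no such $\Lambda$. Then there are $M_j\to\infty$, regular samples, and admissible $\gamma_j$ with $L(jt_j)>\varepsilon_0$, where $t_j=t_{M_j}$. For the $j$-th system write $G_j$ for $G$ and let
$$R_j(s)=R(t_js),\qquad L_j=\tfrac12|R_j|^2,\qquad h_j(s)=\int_0^sR_j .$$
By the theorems of Arzelà–Ascoli and Helly we may assume that $h_j\to h$ locally uniformly, that $L_j$ converges pointwise, and that $G_j\to G_\infty\succeq2\kappa$. Write $\|v\|^2=\langle v,G_\infty v\rangle$ and $V=\frac12\|h\|^2$. Then $V(s)\le Cs^2$.

*Step 1: The loss determines $V'$.* The limit of $L_j$ is non-increasing and at least $\varepsilon_0$. By (5.2) it lies in $\mathcal K$ almost everywhere. Hence it equals a constant $\ell\in\mathcal K$ on some interval $[s_0,\infty)$. By monotonicity the convergence is locally uniform there.

Let $E_j=(\ell-L_j)/(\gamma_jt_j)$. These functions are non-decreasing, and by (5.1), locally uniformly,
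$$E_j'\ge\|R_j\|^2-o(1).\tag{5.5}$$

Fix $S>s_0$. On $[s_0t_j,St_j]$ the quantity $|\ell-L|+|g-f|$ tends to zero uniformly, and for large $j$ we have $|\ell-L|=\operatorname{dist}(L,\mathcal K)$ there. So its integral is $O(\gamma_jt_j^2)$ by Lemma 5.2. Together with (5.2), this shows that the right side of Proposition 3.3(ii) has integral $o(\gamma_jt_j^2)$ over this interval. Inserting (5.1), we obtain
$$\int_{s_0}^S\big|E_j-\langle R_j,G_\infty h_j\rangle\big|\to0 .$$
Since $\langle R_j,G_\infty h_j\rangle$ is the derivative of $\frac12\|h_j\|^2$, the convex functions $s\mapsto\int_{s_0}^sE_j$ converge to $V-V(s_0)$. Hence $V$ is convex on $[s_0,\infty)$, and $E_j(s)\to V'(s)$ at every $s>s_0$ where $V$ is differentiable.

*Step 2: The residual is almost constant.* Integrate (5.5) starting from one fixed point of differentiability. We obtain a constant $C_3$ such that, at all larger points of differentiability,
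$$4\kappa\varepsilon_0s\le\limsup_j\int_0^s\|R_j\|^2\le V'(s)+C_3.\tag{5.6}$$
In particular $V(s)\ge\kappa\varepsilon_0s^2$ for large $s$.

There are points of differentiability $s_k\to\infty$ with $s_kV'(s_k)\le(2+1/k)V(s_k)$, since otherwise $V$ would grow faster than $s^2$. Expanding the square and using (5.6), we get
$$\limsup_j\frac1{s_k}\int_0^{s_k}\Big\|R_j-\frac{h(s_k)}{s_k}\Big\|^2\le\frac{V'(s_k)+C_3}{s_k}-\frac{2V(s_k)}{s_k^2}\le\frac Ck+\frac{C_3}{s_k}.$$
Along a subsequence, $h(s_k)/s_k$ converges to some $R_*$. The lower bound on $V$ shows that $R_*\ne0$.

*Step 3: Contradiction.* Let $\delta$ be given by Proposition 4.1 for $R_*$. By Step 2 we can fix $s=s_k$ so large that $s^{-\lambda}/\delta\le\sqrt{\mathfrak a}$ and that $\frac1s\int_0^s|R_j-R_*|\le\delta$ for all large $j$.

For such $j$ write $M=M_j$, and apply Proposition 4.1 with $T=st_j\le1$ and $\varepsilon=M^{-1/(2p)}$. As $T^{-\lambda}=s^{-\lambda}\sqrt{\log M}$, the balls lie in $\{|x|^2\le\mathfrak a\log M\}$. They have radius at least $\varepsilon$, so by (R4) each contains at least $M^{1-\mathfrak a}\varepsilon^p$ initial values. Consequently
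$$\frac{B^2}2\ge\int_0^TD^2\ge\frac{\gamma_j}M\cdot\delta\varepsilon^{1-p}\cdot M^{1-\mathfrak a}\varepsilon^p\cdot\delta\varepsilon^{-q/(q-1)}=\gamma_j\delta^2M^{\mathfrak a}.$$
Since $\gamma_j\ge(\log M)^{-1/4}$, the right side tends to infinity. This is a contradiction. ∎

### 5.3 Global convergence for Gaussian initializations

**Theorem 5.4** (Arbitrary targets). *For every $\bar\gamma\ge1$ there exist $C,\Lambda\ge1$ such that the following statements hold for all $M\ge C$, all regular samples, and all $\gamma\ge1/\rho$:*

*(i) The solution of (2.1) converges, and $L(t)\le CL(0)e^{-2\kappa\gamma t}$ for all $t\ge0$.*

*(ii) If $\gamma\le\bar\gamma$, then*
$$\sup_{t\le t_M/\Lambda}\Big|\frac\gamma M\sum_i\phi(x_i(t))\Big|+L(\Lambda t_M)+|g(\Lambda t_M)-f|\le Ct_M .$$

*Proof of Theorem 5.4.* We may enlarge $\bar\gamma$ so that $|f|^2/\bar\gamma^2\le\delta_0/2$. If $\gamma>\bar\gamma$, then (R2) gives $L(0)/\gamma^2\le|f|^2/\gamma^2+M^{-1/2}\le\delta_0$ for large $M$. So Lemma 2.3 applies with $t_0=0$.

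Now let $\gamma\le\bar\gamma$ and $t_0=\Lambda t_M$, with $\Lambda$ from Proposition 5.3. Then
$$t_0L(0)/\gamma+L(t_0)/\gamma^2=O(t_M/\gamma)=O(1/\rho),$$
so Lemma 2.3 applies again. As $\gamma t_0$ is bounded, this proves (i).

By (R1) we have $\max_i|\xi_i|^{q-2}=O(1/t_M)$. After enlarging $\Lambda$, Lemma 5.1 thus applies to all neurons on $[0,t_M/\Lambda]$. With (R2) it bounds the first term in (ii). The other two terms are bounded by Proposition 5.3 and (5.1). ∎

Theorem 1.1 follows from Theorem 5.4, Lemma 2.2, and (2.3).

### 5.4 Global convergence for general initializations

**Theorem 5.5** (Generic targets). *Let $f$ lie outside the set $\Sigma$ of Lemma 3.4 and let $\gamma=1$. Let $\xi_1,\xi_2,\dots$ be independent with a common law $\pi$ which has a finite $q$-th moment and dominates a positive multiple of Lebesgue measure on a neighborhood $U$ of the origin. Write $L_M$ for the loss at width $M$. Then almost surely*

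*(i) it holds that $\lim_{t\to\infty}\limsup_{M\to\infty}L_M(t)=0$ and*

*(ii) it holds for all sufficiently large $M$ that $\lim_{t\to\infty}L_M(t)=0$.*

*Proof of Theorem 5.5.* Almost surely the empirical $q$-th moments are bounded, and the empirical measure of every cube with rational vertices converges to its $\pi$-measure. We fix such a sample.

This time we take $g=f$ and $\nu_t=\frac1M\sum_i\delta_{x_i(t)}$. There is $B\ge1$ with $|R|\le B$ and $m(0)\le B$ for all $M$. Let $\mathcal K$ be the corresponding set of Proposition 3.3. Since $m(t)\le B+\int_0^tD$, (2.2) gives for $0\le t_0\le T$
$$\int_0^TmD\le\Big(B+B\sqrt{t_0}+\sqrt{T(L(t_0)-L(T))}\Big)^2.\tag{5.7}$$

Suppose that (i) fails. By Helly's theorem there are widths $M_j\to\infty$ such that $L_{M_j}$ converges pointwise to a non-increasing function with a limit $\ell>0$ at infinity. Divide (5.7) by $T$ and let $j$, then $T$, and then $t_0$ tend to infinity. This shows that
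$$\lim_{T\to\infty}\limsup_j\frac1T\int_0^T\big(mD+|L-\ell|\big)=0.\tag{5.8}$$

By (3.6) and (5.8), $f$ has a critical residual $R_*$ with $\frac12|R_*|^2=\ell$. It is unique because $f\notin\Sigma$. Hence $R\to R_*$ along any sequence of these states with $mD+|L-\ell|\to0$. Since $R$ is bounded, (5.8) and Markov's inequality give
$$\lim_{T\to\infty}\limsup_j\frac1T\int_0^T|R-R_*|=0 .$$

Let $\delta$ be given by Proposition 4.1 for $R_*$. Fix $T$ so large that this average is at most $\delta$ for large $j$ and that $\{|x|\le T^{-\lambda}/\delta\}\subseteq U$.

For fixed $\varepsilon\in(0,\delta]$, every ball of radius $T^{-\lambda}\varepsilon$ in this set contains one of finitely many rational cubes of comparable size. So for large $j$ each such ball contains at least $c_TM_j\varepsilon^p$ initial values, where $c_T>0$ does not depend on $\varepsilon$. Proposition 4.1 yields
$$\frac{B^2}2\ge\int_0^TD^2\ge c_T\,\delta^2\,T^{-q\lambda}\,\varepsilon^{-1/(q-1)} .$$
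This is false for small $\varepsilon$, which proves (i).

For fixed $M$, (5.7) gives $\frac1T\int_0^TmD\to0$ as $T\to\infty$. By Proposition 3.3(i), the limit of $L_M$ therefore lies in the finite set $\mathcal K$, which does not depend on $M$. By (i) this limit is zero for large $M$. ∎

Theorem 1.2 follows from Theorem 5.5, Lemma 3.4, and (2.3).

**Remark 5.6.** Setting 2.1 also contains $\phi(u_1,\dots,u_q)=u_1\otimes\dots\otimes u_q$ with $\mathbf 1=0$, as well as its images under linear maps. Theorems 5.4 and 5.5 thus apply to overparametrized decomposition and completion of tensors of order at least three.

**Remark 5.7.** The constants come from resolution of singularities and compactness, so the proofs give no explicit bound on the required width. They also do not cover much smaller scales, such as $M\alpha^{d+1}=M^{-\varepsilon}$, or the case $q=2$, which contains the ReLU activation. These cases remain open here.
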